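# The Price of Decision-Blindness in Sequential Experimental Design: Sharp Bounds Under a Directional Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In predict-then-optimize, a procedure that knows the feasible region matches the best of $N$ prediction models to accuracy $\epsilon$ with $O(\epsilon^{-2}\log N)$ labels. Wan, Liu, Grigas, and Shen (2026) show that, even under a directional margin $\eta$, a least-squares benchmark that ignores the region may never do so. We study the *best* procedure that ignores the region. ***Methodology/results:*** We determine its minimax label complexity, up to logarithmic factors, in every fixed dimension $d\ge2$ and for all small $\eta$ and $\epsilon$. With two models, the complexity is $\eta^{-(d-2)}\epsilon^{-2}$ when $\epsilon\le\eta^2$. When $\eta\le\epsilon$, it is $\eta^{-(d-2)/2}\epsilon^{-\max\{2,\,(d+4)/4,\,(d-2)/2\}}$, with transitions at $d=4$ and $d=8$. ***Managerial implications:*** Knowing the downstream problem can reduce the number of labels by a factor exponential in $d$. No uncertainty metric or training loss that ignores the problem recovers this saving.

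## 1. Introduction

Wan et al. (2026) propose a sequential design guided by the directions of predicted cost vectors. Their main comparison shows that it eliminates all suboptimal models in finite time, whereas a decision-blind benchmark may keep one forever. That benchmark is restricted: it minimizes squared loss and must return a member of the hypothesis class. Their separating instance has a single design, so the sample mean, which is also decision-blind, solves it. This leaves a question open.

***How large is the advantage of decision-focused design over the best possible decision-blind procedure?***

We answer it under the conditions introduced by Wan et al. Our contributions are as follows.

- We prove lower bounds for every decision-blind procedure, allowing any adaptive design, any training method, and any output predictor. Two hypotheses suffice. At constant margin, optimality gap, and accuracy, more than $2^d$ labels are needed.
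- We give a decision-blind procedure that matches these bounds up to logarithms. It samples passively, so adaptivity saves at most logarithmic factors in the worst case.
- We show that the preprocessing assumption of Wan et al. matters statistically. Without it, the decision-blind rate in high dimension is slower than $\epsilon^{-2}$ even at constant margin.

Section 2 gives the procedure, Section 3 the lower bounds, and Section 4 the role of the assumptions. Proofs are in the appendices.

### 1.1 Sequential Design Without the Feasible Region

Let $\mathcal X$ be a finite set of designs with known distribution $\mu$, and let $\mathcal H$ be a class of at most $N$ maps from $\mathcal X$ to $\mathbb R^d$. An experiment at $x$ returns a fresh label $c$ in the Euclidean unit ball $B$, with mean $\bar c(x)$. The feasible region is a polytope $S\subseteq B$.

We write the downstream problem as a maximization; replacing $S$ by $-S$ gives the cost form. Let $f_S(q)=\max_{w\in S}q^\top w$, and let $w_S(q)$ be the first maximizing vertex in a fixed order. The SPO loss (Elmachtoub and Grigas 2022) and its risk are
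$$\ell_S(q,c)=f_S(c)-c^\top w_S(q),\qquad R_S(h)=\mathbb E\,\ell_S(h(x),c).$$
A vector $q$ has *margin* $\rho$ if
$$q^\top(w_S(q)-w)\ge\rho\,\|w_S(q)-w\|\quad\text{for all }w\in S.$$
It suffices to check the vertices. Equivalently, the distance to degeneracy of $q$ is at least $\rho$ (El Balghiti et al. 2023).

**Assumption 1 (Directional margin).** Every prediction $h(x)$, $h\in\mathcal H$, is nonzero and has margin $\eta\|h(x)\|$.

**Assumption 2 (Relaxed well-specification).** Some $h^*\in\mathcal H$ satisfies $R_S(h^*)=R_S(\bar c)$.

**Assumption 3 (Wide cones).** Every vertex of $S$ equals $w_S(u)$ for a unit vector $u$ with margin $\eta$.

The first two are Assumption 1 and Condition 1 of Wan et al. The third is how their preprocessing step defines $\eta$.

A *decision-blind* procedure knows $(\mathcal X,\mu,\mathcal H,\eta,\epsilon)$ but not $S$. It runs $T$ adaptively chosen experiments and outputs any $\hat h:\mathcal X\to\mathbb R^d$, possibly at random. Let $T_{\rm blind}$ be the least $T$ such that, for every $(\mathcal X,\mu,\mathcal H)$, some such procedure guarantees
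$$\mathbb E\,R_S(\hat h)-\min_{h\in\mathcal H}R_S(h)\le\epsilon$$
for all label distributions and polytopes satisfying Assumptions 1–3. Define $T_{\rm focused}$ in the same way for procedures that know $S$.

Throughout, $n=d-2\ge0$ and $\Lambda=\log(1/(\epsilon\eta))$. Implicit constants depend only on $d$. Unless stated otherwise, $N\ge2$ and $0<\epsilon,\eta\le2^{-13}$. The *price of decision-blindness* is
$$P=\max\{\eta,\sqrt\epsilon\}^{-n}+\max_{\max\{\eta,\epsilon\}\le\alpha\le1}\psi(\alpha),\qquad \psi(\alpha)=(\alpha\eta)^{-n/2}\min\{\alpha,\alpha^3/\epsilon\}.$$

### 1.2 Related Work

*Decision-focused learning.* Hu et al. (2022) and Elmachtoub et al. (2023) compare specific two-stage and integrated estimators. Liu et al. (2023) use margins to select labels, and Wan and Liu (2026) train without a solver. The closest result is the comparison theorem of Wan et al. (2026), which concerns one benchmark and gives no rate for decision-blind learning.

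*Omniprediction.* A predictor that serves all downstream problems is an omnipredictor (Gopalan et al. 2022). For binary outcomes, Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) obtain nearly the single-loss rate, which parallels our case $d=2$. For $d$ classes and generalized linear losses, Hu et al. (2026) use about $\epsilon^{-(d+1)}$ samples. The preprint arXiv:2612.32399 proves multiclass lower bounds and shows that bounded proper losses are unlearnable with three labels and two hypotheses. Thus the qualitative failure without a margin is known. To our knowledge, the dependence on the margin, with matching bounds, is new.

*Techniques.* The reduction to unbiased forecasts follows Zhao et al. (2021) and Gopalan et al. (2023). Lemma 1 combines chaining with the minimax forecaster of Noarov et al. (2025). Lemma 2 uses the parametrization of Minty (1962). Proposition 3 is related to the Macbeath-region covers of Arya et al. (2017).

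## 2. Algorithm and Performance Guarantees

### 2.1 Algorithm Motivation

Suppose a forecast $p$ has residual $c-p$ nearly orthogonal, in expectation, both to its own decision and to the decision of $h^*$. Since $w_S(p)$ is optimal for $p$, it is then nearly as good as the decision of $h^*$. A decision-blind procedure must enforce these conditions for all $S$ at once. Its label cost is therefore governed by the description length of the optimization oracles.

### 2.2 Preliminaries for Theoretical Guarantees

Let $Y$ be an $\epsilon\eta$-net of the boundary of $[-1,1]^d$, with $\log|Y|=O(\Lambda)$. Let $[q]\in Y$ be a point nearest to $q/\|q\|_\infty$, with $[0]$ arbitrary. Let $U_S$ be the set of points of $Y$ with margin $\eta/2$. Under Assumption 1, $[h(x)]$ lies in $U_S$ and induces the same decision as $h(x)$.

**Definition 1.** A *rule of size $M$* is a fixed procedure with $M$ real parameters. At each $y\in Y$, it uses the signs of $M^{O(1)}$ bounded-degree polynomials in the parameters to select $d$ parameters as its output.

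A family of partial maps $Y\to B$ is *$A$-simple* if, for every $\alpha\in[\epsilon,1]$, there is one rule of size $O(A\alpha^{-2})$ that, with suitable parameters, approximates each member within $O(\alpha)$ on its domain.

For example, returning the best point of a stored list is a rule.

**Lemma 1 (Unbiased forecasts).** Let $\mathcal F$ be $A$-simple, with $1\le A\le(\epsilon\eta)^{-O(1)}$. From $O((A\Lambda^3+\log N)/\epsilon^2)$ labels at designs drawn from $\mu$, one can compute a randomized forecast $p=p(x)\in B$ with the following property. With probability at least $1-\epsilon$,
$$|\mathbb E(c-p)^\top\phi([p])|=O(\epsilon),\qquad |\mathbb E(c-p)^\top\phi([h(x)])|=O(\epsilon)$$
for all $\phi\in\mathcal F$ and $h\in\mathcal H$ for which the respective expression is defined.

Three geometric facts supply the families.

**Proposition 1 (Wide cones).** The oracles $w_S:Y\to B$ of the polytopes satisfying Assumption 3 form an $\eta^{-n}\Lambda$-simple family.

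For small margins we replace the oracle by a cheaper surrogate. A vertex has to be described precisely only if its normal cone is long, and few cones are long.

**Proposition 2 (Surrogate decisions).** If $\eta\le\sqrt\epsilon$, there is a $P$-simple family of maps $\phi_S:U_S\to S$, one for each polytope $S\subseteq B$, with the following property. If $w_S(y)$ is optimal for $c\in B$, then $\phi_S(y)$ is $O(\epsilon)$-optimal for $c$.

**Proposition 3 (Rounding).** For each polytope $K\subseteq B$ there is a map $\kappa_K:Y\to Y$ such that every maximizer of $\kappa_K(y)^\top w$ over $K$ is $O(\epsilon)$-optimal for $y$. The family $\{w_S\circ\kappa_K\}$, over all pairs of polytopes in $B$, is $\epsilon^{-n/2}$-simple.

### 2.3 Risk Bound and Rates

**Algorithm 1 (Decision-blind design).**

1. If $\eta>\sqrt\epsilon$, apply Lemma 1 to the family in Proposition 1 and return $\hat h(x)=[p(x)]$.
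2. Otherwise, apply Lemma 1 to the union of the families in Propositions 2 and 3.
3. Choose a distribution over the maps $\kappa_K$ that minimizes $\sup_S\mathbb E\,\ell_S(\kappa([p]),p)$. Draw $\kappa$ from it and return $\hat h(x)=\kappa([p(x)])$.

Step 3 needs no labels, since $\mu$ is known. We make no claim of computational efficiency.

**Theorem 1 (Upper bound).** Algorithm 1, with $\epsilon$ and $\eta$ reduced by constant factors, gives
$$T_{\rm blind}\lesssim(P\Lambda^4+\log N)/\epsilon^2 .$$

## 3. Comparison with Decision-Focused Design

The lower bounds use two hypotheses and two polytopes that share one label distribution. Each hypothesis is optimal for one of the polytopes. To serve both, a predictor must learn a separate hidden sign at each design.

**Theorem 2 (Lower bounds).**

1. For $\eta\le1/48$ and $\epsilon\le2^{-12}$,
$$T_{\rm blind}\ge2^{-21}\max\{24\eta,64\sqrt\epsilon\}^{-n}\epsilon^{-2}.$$
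This holds with two hypotheses whose risks differ by $16\epsilon$.
2. For $\max\{\eta,\epsilon\}\le\alpha\le1$, we have $T_{\rm blind}\gtrsim\psi(\alpha)/\epsilon^2$, again with two hypotheses.
3. $T_{\rm blind}\ge T_{\rm focused}\asymp\epsilon^{-2}\log N$.

Combining the two theorems and maximizing the piecewise power function $\psi$ gives the main result.

**Corollary 1 (Minimax label complexity).** Up to a factor $O(\Lambda^4)$,
$$T_{\rm blind}\asymp(P+\log N)/\epsilon^2 .$$
If $\eta\ge\sqrt\epsilon$, then $P\asymp\eta^{-(d-2)}$. If $\eta\le\sqrt\epsilon$, then
$$P\asymp\epsilon^{-(d-2)/2}+\eta^{-(d-2)/2}\cdot\begin{cases}1,&2\le d\le4,\\ \epsilon^{-(d-4)/4},&4\le d\le8,\\ \epsilon^{-1}\max\{\eta,\epsilon\}^{-(d-8)/2},&d\ge8.\end{cases}$$

The parameter $\alpha$ is the distance between the competing decisions in the hard instance. The three cases correspond to $\alpha=1$, $\alpha=\sqrt\epsilon$, and $\alpha=\max\{\eta,\epsilon\}$.

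**Example 1 (Exponential separation).** Take $\eta=1/48$, $\epsilon=2^{-14}$, and $N=2$. By part 1, every decision-blind procedure needs more than $2^d$ labels, although the optimality gap is an absolute constant. Empirical SPO minimization needs a number of labels independent of $d$.

## 4. Justifications of the Assumptions

The lower bounds in Theorem 2 satisfy all three assumptions. The upper bound often needs fewer. Its proof does not use Assumption 3 when $\eta\le\sqrt\epsilon$, and Assumption 2 can be removed when $\eta>\sqrt\epsilon$ or $d\le4$.

For large margins and $d\ge8$, the next result shows that Assumption 3 cannot be removed.

**Proposition 4.** Let $d\ge4$, $\eta=1/(5\sqrt d)$, and let $\epsilon$ be small enough in terms of $d$. Under Assumptions 1 and 2 alone, there is a class of $O(\epsilon^{-1/2})$ hypotheses for which every decision-blind procedure needs $\Omega(\epsilon^{-(d+1)/4})$ labels.

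## 5. Conclusion

The advantage identified by Wan et al. persists against every decision-blind procedure, and Corollary 1 gives its worst-case size up to logarithms. Two cases outside our assumptions remain open: the exact rate without Assumption 3 when $\eta>\sqrt\epsilon$, and without Assumption 2 when $\eta\le\sqrt\epsilon$ and $d\ge5$.

## Appendix A. Proofs of the Upper Bound

### A.1 Two Geometric Lemmas

Assign each point of $Y$ to one facet of the cube, and treat the facets separately. By symmetry, consider the facet $\{(y,1):y\in[-1,1]^{d-1}\}$, and identify $y\in\mathbb R^{d-1}$ with $(y,1)$. Let $\tilde w$ be the first $d-1$ coordinates of $w$, and put $\langle y,w\rangle=y^\top\tilde w+w_d$.

Call $(y,w)$ an *optimal pair* if $w$ maximizes $\langle y,\cdot\rangle$ over $S$. The corresponding vectors $\tilde w$ are the subgradients of the convex function $f_S(y)$. Any two optimal pairs satisfy
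$$0\le\langle y,w-w'\rangle\le(y-y')^\top(\tilde w-\tilde w').\tag{1}$$
In particular, $\|w-w'\|\lesssim\|\tilde w-\tilde w'\|$ when $y$ and $y'$ are bounded. In all rules below, stored lists are padded to a common length.

**Lemma 2.** Let $\delta\le1$, and consider pairs $(y_i,g_i)$ of vectors in $\mathbb R^{d-1}$ with norm $O(1)$. Suppose one coordinate is constant over all $y_i$, or over all $g_i$. Then the pairs split into $O(\delta^{-n/2})$ classes, within each of which $(y_i-y_j)^\top(g_i-g_j)\le\delta$.

*Proof.* Deleting that coordinate from both vectors leaves the inner products unchanged. Classify the pairs by the grid cube of diameter $\sqrt\delta$ that contains $y_i+g_i\in\mathbb R^n$, and use $4a^\top b\le\|a+b\|^2$. ∎

Call $q\in Y$ *$(a,\rho)$-stable* if all maximizers for all $q'$ with $\|q'-q\|\le\rho$ lie within $a$ of $w_S(q)$. By scale invariance and (1), up to constant factors in $a$ and $\rho$, it suffices to check points $q'=(y',1)$ and the coordinates $\tilde w$. Points of $U_S$ are $(0,\eta/4)$-stable.

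**Lemma 3.** For $\alpha,\rho\in(0,1]$, there is a rule of size $O(\alpha^{-1}(\alpha\rho)^{-n/2})$ that, for each $S$, approximates $w_S$ within $O(\alpha+a)$ at all $(a,\rho)$-stable points.

*Proof.* Fix a coordinate $k\le d$. Choose $O(1/\alpha)$ levels $s$, at most $\alpha$ apart, including the extreme values of $w_k$ on $S$.

A compact convex subset of the unit ball of $\mathbb R^{d-1}$ is within Hausdorff distance $\delta$ of the hull of $O(\delta^{-n/2})$ of its points (Dudley 1974; Bronshtein and Ivanov 1975). We can therefore store $O((\alpha\rho)^{-n/2})$ points of each slice $S\cap\{w_k=s\}$ so that, for every $q\in Y$, one of them has value within $\alpha\rho$ of
$$F(s)=\max\{q^\top w:w\in S,\ w_k=s\}.$$
Output the $k$th coordinate of the best point stored for these slices.

Let $s_+$ be the $k$th coordinate of $w_S(q+\rho e_k)$. The concave function $F(s)+\rho s$ is maximized at $s_+$. If a level $s$ exceeds $s_++2\alpha$, then some level $s'\in[s_+,s_++\alpha]$ has $F(s')>F(s)+\alpha\rho$, so slice $s$ does not win. Hence the output is at most $s_++2\alpha\le w_S(q)_k+a+2\alpha$. The lower bound follows in the same way from $q-\rho e_k$. ∎

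### A.2 Proof of Proposition 1

The unit vectors in Assumption 3 are $\eta$-separated, so $S$ has $O(\eta^{-(d-1)})$ vertices. For $\alpha\le\eta$, store them all. Now let $\alpha>\eta$.

*Volume of the unstable set.* Let $\Omega(\rho)$ be the set of $y\in[-4,4]^{d-1}$ for which two subgradients of $f=f_S$, at points within $\rho$ of $y$, differ by more than $\alpha$. We claim that
$$\operatorname{vol}\Omega(\rho)\lesssim\rho/\alpha\qquad\text{for }\rho=O(1).\tag{2}$$

Let $f_\rho(y)$ be the average of $f$ over the ball of radius $3\rho$ about $y$. Subtracting a tangent at $y$ leaves a nonnegative convex function with average $f_\rho(y)-f(y)$ on that ball. By Jensen's inequality on balls of radius $\rho$, this function is $O(f_\rho(y)-f(y))$ within distance $2\rho$ of $y$. Its subgradients within distance $\rho$ therefore have norm $O((f_\rho(y)-f(y))/\rho)$. Thus $f_\rho-f\gtrsim\alpha\rho$ on $\Omega(\rho)$.

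For a fixed smooth, compactly supported $\zeta\ge0$ equal to 1 on the box,
$$\int\zeta\,(f_\rho-f)=\int f\,(\zeta_\rho-\zeta)=O(\rho^2).$$
Since $f_\rho\ge f$ everywhere, (2) follows.

*The rule.* Tile the facet by cubes of diameter between $\eta/2$ and $\eta$, and store those that meet $\Omega(\eta)$. They lie in $\Omega(2\eta)$, so there are $O(\alpha^{-1}\eta^{-n})$ of them. Outside them, use Lemma 3 with $\rho\asymp\eta$, which has size $O(\alpha^{-1}\eta^{-n})$. Inside them, compute $w_S$ exactly from the ordered list of vertices $w_S(y)$, $y\in Y\cap\Omega(2\eta)$.

*Length of the list.* Take a listed vertex $v=w_S(y)$ and its unit vector $u$ from Assumption 3. Rescaling $(y,1)+u/2$ gives a point $z\in[-3,3]^{d-1}$ that selects $v$ with margin $\eta/3$. Thus $v$ is optimal on the convex hull of $y$ and the ball of radius $\eta/3$ about $z$.

Choose a power of two $\rho$ with $\rho\le\|y-z\|+\eta<2\rho$. The hull has volume $\gtrsim\rho\eta^n$ and lies in $\Omega(6\rho)$. Hulls of distinct vertices have disjoint interiors. By (2), each of the $O(\Lambda)$ values of $\rho$ accounts for $O(\alpha^{-1}\eta^{-n})$ vertices. ∎

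### A.3 Proof of Proposition 2

Put $\alpha_i=2^{-i}\sqrt\epsilon$ and $\beta_i=2^i\sqrt\epsilon$ for $0\le i\le I$, where $1/2<\beta_I\le1$. For $y\in U_S$, write $v=w_S(y)$.

*Initial approximation.* Classify the pairs $(y,v)$ by the grid cube of diameter $\sqrt\epsilon$ containing $y+\tilde v$, and store one pair per class. By (1), $(y-y')^\top(\tilde v-\tilde v')\ge0$. Hence, within a class, both $y$ and $\tilde v$ vary by at most $\sqrt\epsilon$.

Run Lemma 3 with $\alpha=\alpha_0$ and $\rho=\eta/4$. Let $\phi_0(y)=v'$ for the first stored pair $(y',v')$ with $\|y'-y\|\le\sqrt\epsilon$ and with $v'$ within $C\sqrt\epsilon$ of that lemma's output. Such a pair exists for a suitable constant $C$. By (1), for some constant $C_0\ge4$,
$$\|v-\phi_0(y)\|\le C_0\alpha_0,\qquad\langle y,v-\phi_0(y)\rangle=O(\epsilon).$$
Since $\eta\le\sqrt\epsilon$, this rule has size
$$O\big(\epsilon^{-(d-1)/2}+\alpha_0^{-1}(\alpha_0\eta)^{-n/2}\big)=O(\alpha_0^{-2}\psi(\alpha_0)).$$

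*Long cones.* Let $D_v$ be the set of $y'\in[-3,3]^{d-1}$ for which $v$ is optimal. For $i\ge1$, call $y$ *$i$-long* if some $y'\in D_v$ has $\|y'-y\|_\infty\ge\beta_i$. The first half of the segment from $y$ to $y'$ then contains a point $z$ with a coordinate in $(\beta_i/2)\mathbb Z$. For all $w\in S$,
$$\langle z,v-w\rangle\ge\tfrac12\langle y,v-w\rangle\ge\tfrac\eta4\|v-w\|.\tag{3}$$

The points $z$ lie on $O(1/\beta_i)$ coordinate hyperplanes. On each, apply Lemma 2 to the pairs $(z,\tilde v)$ with $\delta=\alpha_i\eta$, and store one vertex per class. By (3), distinct vertices come from points $z$ at least $\eta/4$ apart, so each hyperplane also has at most $O(\eta^{-n})$ distinct vertices. The stored set $V_i$ therefore satisfies
$$|V_i|\lesssim\beta_i^{-1}\big(\eta\max\{\alpha_i,\eta\}\big)^{-n/2}\le\alpha_i^{-2}\psi(\max\{\alpha_i,\eta\})\le\alpha_i^{-2}P.$$

Let $a_i$ be the best point of $V_i$ for $y$, adding any vertex to $V_i$ if it is empty. If $y$ is $i$-long, then (1) and (3) give
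$$\langle y,v-a_i\rangle\le2\alpha_i\eta\le\epsilon,\qquad\|v-a_i\|\le4\alpha_i.\tag{4}$$

*Refinement.* Set $\phi_i(y)=a_i$ if
$$\|a_i-\phi_{i-1}(y)\|\le3C_0\alpha_i\quad\text{and}\quad\langle y,a_i\rangle\ge\langle y,\phi_0(y)\rangle-\epsilon .$$
Otherwise keep $\phi_i(y)=\phi_{i-1}(y)$. Let $\phi_S=\phi_I$.

Then $\|\phi_S-\phi_i\|\le3C_0\alpha_i$, and $\phi_i$ is computed by a rule of size $O(P\alpha_i^{-2})$. This covers all scales $\alpha\le\sqrt\epsilon$. At larger scales, $\phi_S$ is within $O(\alpha)$ of $w_S$, and Lemma 3 gives size $O(\alpha^{-2}\psi(\alpha))$. So the family is $P$-simple.

*Accuracy.* Let $i$ be the largest index for which $y$ is $i$-long, or $0$ if there is none. By (4) and induction, steps $1,\dots,i$ are all accepted. Hence $\|v-\phi_S(y)\|=O(\alpha_i)$. The second acceptance test gives $\langle y,v-\phi_S(y)\rangle=O(\epsilon)$. Every $y'\in D_v$ has $\|y'-y\|_\infty\le8\beta_i$, so
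$$\langle y',v-\phi_S(y)\rangle=O(\epsilon+\alpha_i\beta_i)=O(\epsilon).$$

Finally, suppose $v$ is optimal for $c\in B$. Then $(y,1)+c/2=\lambda(y',1)$ with $\lambda\in[1/2,3/2]$ and $y'\in D_v$. Since $\phi_S(y)\in S$,
$$c^\top(v-\phi_S(y))\le2\lambda\langle y',v-\phi_S(y)\rangle=O(\epsilon).\qquad∎$$

### A.4 Proof of Proposition 3

We use standard facts from Nesterov and Nemirovskii (1994, Chapter 2) and Nesterov (2004, Chapter 4). The body $K+B$ has a self-concordant barrier $\Phi$ with parameter $O(d)$. Its conjugate $\Phi^*$ is self-concordant on $\mathbb R^d$. The point $a(y)=\nabla\Phi^*((y,1)/\epsilon)$ lies in $K+B$ and is $O(\epsilon)$-optimal there for $y$.

The function $G(y)=\Phi^*((y,1)/\epsilon)+\|y\|^2/2$ is then self-concordant. With $\|t\|_y^2=t^\top\nabla^2G(y)t$ and $r=\|y'-y\|_y$, it satisfies
$$(y'-y)^\top(\nabla G(y')-\nabla G(y))\ge r^2/(1+r),\tag{5}$$
$$(1-r)\|t\|_y\le\|t\|_{y'}\le\|t\|_y/(1-r)\qquad\text{if }r<1.\tag{6}$$

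*Construction.* Choose centers $y_1,y_2,\ldots\in Y$, each outside the earlier ellipsoids
$$E_j=\{y:\|y-y_j\|_{y_j}\le1/20\},$$
until the facet's points of $Y$ are covered. Let $\kappa_K(y)$ be the center of the first ellipsoid containing $y$. Let $E_j^+$ be $E_j$ with its radius doubled.

By (6), the centers within $\|\cdot\|_y$-distance $1/2$ of any point $y$ are $1/40$-separated in that norm. So there are $O(1)$ of them. In particular, each $E_j$ meets $O(1)$ others.

*Accuracy.* Let $y=y_j+t\in E_j$. A maximizer for $y_j$ over $K$ is suboptimal for $y$ by at most
$$f_K(y_j+t)+f_K(y_j-t)-2f_K(y_j).$$
Replacing $K$ by $K+B$ adds a convex function to $f_K$, so it cannot decrease this quantity. With $a_\pm=a(y_j\pm t)$, the quantity is then at most $t^\top(\tilde a_+-\tilde a_-)+O(\epsilon)$. This is $O(\epsilon)$ by (6), since $\epsilon\nabla G(y)=\tilde a(y)+\epsilon y$.

*Exceptional cells.* Fix $S$ and $\alpha$. Let $\Gamma$ be the subdifferential of $\epsilon G+f_S$, which is $O(1)$ on every $E_j^+$. Call $j$ *exceptional* if there are $z_j\in E_j^+$ and $g_j\in\Gamma(z_j)$ such that $g_j$ has a coordinate in $\alpha\mathbb Z$.

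For each of the $O(1/\alpha)$ choices of coordinate and value, apply Lemma 2 with $\delta=\epsilon/110$. Within a class, (5) and the convexity of $f_S$ give $\|z_i-z_j\|_{z_j}\le1/10$. By (6), $\|y_i-z_j\|_{z_j}<1/2$, so each class has $O(1)$ members. Hence $O(\alpha^{-1}\epsilon^{-n/2})$ cells are exceptional.

Store these cells. Also store, in order, all cells meeting them, together with the values $w_S(y_j)$. This determines $w_S\circ\kappa_K$ exactly on the exceptional cells.

*Other cells.* If $j$ is not exceptional, the connected set $\Gamma(E_j^+)$ lies in a cube of side $\alpha$. Applying (5) along a shortest semi-axis $t$ of $E_j^+$ gives $\epsilon/110\lesssim\alpha\|t\|$, so $\|t\|\gtrsim\epsilon/\alpha$.

Therefore $E_j^+$ contains a neighborhood of $E_j$ of radius $\rho\asymp\epsilon/\alpha$. Moreover, $\|e\|_{y_j}\lesssim\alpha/\epsilon$ for every unit vector $e$. By (6) and Cauchy–Schwarz, $\epsilon\nabla G$ varies by $O(\alpha)$ on $E_j^+$, and hence so does $\partial f_S$.

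Each $y\in E_j\cap Y$ is thus $(O(\alpha),\rho')$-stable with $\rho'\asymp\epsilon/\alpha$, and $\|w_S(y)-w_S(y_j)\|=O(\alpha)$. Lemma 3 handles all these points with size $O(\alpha^{-1}\epsilon^{-n/2})$. ∎

### A.5 Proof of Lemma 1

*Finitely many tests.* Let $Q\subset B$ be a finite $\epsilon$-net. Consider finitely many tests $\chi:\mathcal X\times Q\to B$, with lengths $L_\chi$ satisfying $\sum_\chi e^{-L_\chi}\le\epsilon$.

In round $t$, choose a distribution $\pi_t(x)$ on $Q$ for each $x$, draw $(x_t,c_t)$, and put
$$b_t(\chi)=\mathbb E_{p\sim\pi_t(x_t)}(c_t-p)^\top\chi(x_t,p)-\epsilon\in[-3,3].$$
Maintain the weights
$$\omega_t(\chi)=e^{-L_\chi}\prod_{s\le t}\big(1+\lambda_\chi b_s(\chi)\big),\qquad\lambda_\chi=\min\{1/6,\sqrt{L_\chi/T}\}.$$

For fixed $x_t=x$, the change in total weight is affine in $\pi_t(x)$ and in $c_t$ separately. For each $c_t$, it is nonpositive when $\pi_t(x)$ is concentrated at the nearest point of $Q$. By the minimax theorem, some $\pi_t(x)$ makes it nonpositive for every $c_t\in B$. Use that choice.

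Then $\omega_T(\chi)\le1$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $T^{-1}\sum_tb_t(\chi)\le O(\sqrt{L_\chi/T})$. Let $p(x)$ have law $T^{-1}\sum_t\pi_t(x)$. By Azuma's inequality and a union bound, with probability at least $1-\epsilon$,
$$\mathbb E(c-p)^\top\chi(x,p)\le\epsilon+O\big(\sqrt{L_\chi/T}\big)\quad\text{for all }\chi.\tag{7}$$

*Chaining.* By Warren's (1968) theorem, $J\ge M$ bounded-degree polynomials in $M$ variables have at most $(CJ/M)^M$ sign patterns. Recording the sign pattern and rounding the output parameters gives a net for each rule. At scale $\alpha_i=2^{-i}\ge\epsilon$, the family $\mathcal F$ therefore has an $O(\alpha_i)$-net of log-size $O(A\Lambda\alpha_i^{-2})$. Use $\{0\}$ as the net for $i=0$.

Take all differences between elements of nets $i$ and $i-1$. Set each to zero wherever its norm exceeds $C\alpha_i$, and divide it by $C\alpha_i$. Compose it with $[p]$ or with one of the maps $[h(x)]$, and include both signs. These tests can be given lengths $L_i=O(A\Lambda\alpha_i^{-2}+\log N)$.

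Each $\phi\in\mathcal F$ is within $O(\epsilon)$, on its domain, of a telescoping sum of these differences. By (7), its bias is at most a constant times
$$\epsilon+\sum_i\alpha_i\big(\epsilon+\sqrt{L_i/T}\big)\lesssim\epsilon+\sqrt{A\Lambda^3/T}+\sqrt{(\log N)/T}.\qquad∎$$

### A.6 Proof of Theorem 1

In both cases the family used is $P\Lambda$-simple, which gives the label count.

Suppose $\eta\le\sqrt\epsilon$. Take any finitely supported distribution $(\lambda_i)$ on polytopes $S_i$, and let $K=\sum_i\lambda_iS_i$. Then $f_K=\sum_i\lambda_if_{S_i}$, and $\sum_i\lambda_iw_{S_i}(q)$ is a maximizer for $q$ over $K$. Proposition 3 gives
$$\sum_i\lambda_i\,\ell_{S_i}(\kappa_K([p]),p)=O(\epsilon)\quad\text{for all }p\in B.$$
There are only finitely many maps $Y\to Y$. By the minimax theorem, the value in Step 3 is $O(\epsilon)$.

Put $\hat w=w_S(\kappa([p]))$ and $\phi=\phi_S([h^*(x)])$. Then
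$$\mathbb E\,c^\top(\phi-\hat w)=\mathbb E(c-p)^\top\phi+\mathbb E\,p^\top(\phi-\hat w)-\mathbb E(c-p)^\top\hat w .$$
On the event of Lemma 1, the first and last terms are $O(\epsilon)$. The middle term is at most the value in Step 3, because $\phi\in S$. By Assumption 2, $w_S(h^*(x))$ is optimal for $\bar c(x)$ almost surely. Proposition 2 therefore gives $\mathbb E\,c^\top(w_S(h^*(x))-\phi)=O(\epsilon)$. The failure event adds at most $2\epsilon$.

If $\eta>\sqrt\epsilon$, use the same identity with $\phi_S=w_S$ and $\kappa$ the identity map. Running with $(\epsilon/C^2,\eta/C)$ reduces the excess risk to $\epsilon$ and changes $P$ by a constant factor.

When $\phi_S=w_S$, the argument applies to every $h\in\mathcal H$ without Assumption 2. For $d\le4$ we may make this choice on $U_S$ also when $\eta\le\sqrt\epsilon$. Indeed, Lemma 3 shows that this family is $\eta^{-n/2}$-simple, and $\eta^{-n/2}=\psi(1)\le P$. This proves the claims at the start of Section 4. ∎

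## Appendix B. Proofs of the Lower Bounds

### B.1 Two Lemmas

The first lemma is Assouad's method for adaptive sampling. Let $\mu$ be uniform on $m$ designs, and let $\sigma\in\{\pm1\}^m$. The label at design $i$ is a known injective function of a random sign $\xi$ with mean $\beta\sigma_i$, where $\beta\le1/2$. To each $\sigma$ attach $W$ polytopes satisfying Assumption 2. Let $\sigma^i$ be $\sigma$ with its $i$th sign flipped.

**Lemma 4.** Suppose that, for all $\sigma$, $i$, and $q\in\mathbb R^d$, one of the $2W$ instances attached to $\sigma$ and $\sigma^i$ has $\ell_S(q,\bar c(x_i))\ge g$. Then every decision-blind procedure with $T\le m/(8\beta^2)$ has expected excess risk at least $g/(4W)$ on some instance.

*Proof.* The law $\mathbb P_\sigma$ of the transcript and output does not depend on the polytope. Let $T_i$ count the experiments at design $i$. The chain rule gives $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le4\beta^2\,\mathbb E_\sigma T_i$. By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $\sigma$ and $i$, is at most $\beta\sqrt{2T/m}\le1/2$.

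By Assumption 2, the excess risk is the average of the nonnegative terms $\ell_S(\hat h(x_i),\bar c(x_i))$. The expected $i$th terms of the $2W$ instances sum to at least $g\,(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i}))$. Average over $\sigma$ and $i$. ∎

Let $r,\alpha\le1$, and let $Z$ be a maximal $r$-separated subset of the unit ball of $\mathbb R^n$, so that $|Z|\ge r^{-n}$. Let $L\le2/\alpha$. For each $z\in Z$, choose thresholds $\tau_{z,1}<\dots<\tau_{z,L}$ in $[-1,1]$ such that
$$\alpha\Big|\sum_{j\le k}(\tau_{z,j}-\tau_{z',j})\Big|\le r^2/4\quad\text{for all }z,z',k.\tag{8}$$
The *staircase polytope* is the convex hull of the points
$$v_{z,k}=\Big(z,\ k\alpha,\ -\tfrac12\|z\|^2-\alpha\sum_{j\le k}\tau_{z,j}\Big),\qquad z\in Z,\ 0\le k\le L.$$
We call $k$ the *layer*. Ties are broken by a fixed order of the indices $(z,k)$.

**Lemma 5.** Let $q=(z,t,1)$ with $z\in Z$ and $|t|\le1$. Let $k$ be the number of thresholds $\tau_{z,j}$ below $t$, and suppose $\rho=\min_j|t-\tau_{z,j}|>0$. Then
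$$q^\top(v_{z,k}-v_{z',k'})\ge\tfrac14\|z-z'\|^2+\alpha\rho\,|k-k'|,$$
and $q/\|q\|$ selects $v_{z,k}$ with margin $\min\{r,\rho\}/24$.

*Proof.* We have
$$q^\top v_{z',k'}=\tfrac12\|z\|^2-\tfrac12\|z-z'\|^2+\alpha\sum_{j\le k'}(t-\tau_{z',j}).$$
Moving from $(z,k)$ to $(z,k')$ loses at least $\alpha\rho|k-k'|$ and covers distance at most $2\alpha|k-k'|$. By (8), moving on to $(z',k')$ loses at least $\|z-z'\|^2/4$ and covers distance at most $3\|z-z'\|$. So $q$ has margin $\min\{r,\rho\}/12$, and $\|q\|\le2$. ∎

The polytopes and labels below have norm at most 4. Dividing both by 4 puts them in $B$, preserves the margins of predictions, and divides risks by 16.

### B.2 Proof of Theorem 2

*Part 1.* Take $\alpha=L=1$, $\beta=512\epsilon$, and $r=\max\{24\eta,\sqrt{8\beta}\}$. The designs are the points $z\in Z$, with labels $(z,\xi,1)$. For $s\in\{\pm1\}$, define the hypothesis $h_s$ and the polytope $S_{\sigma,s}$ by
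$$h_s(z)=(z,s,1),\qquad\tau_{z,1}=\beta\sigma_z-s\beta/2 .$$

Condition (8) holds because $2\beta\le r^2/4$. Both hypotheses have $\rho\ge1/2$, and together they select every vertex. Lemma 5 therefore gives Assumptions 1 and 3.

The mean $(z,\beta\sigma_z,1)$ lies on the same side of the threshold as $h_s(z)$, at distance $\beta/2$. Hence $h_s$ is optimal and Assumption 2 holds. Every wrong vertex loses at least $\beta/2$, and $h_{-s}$ loses exactly $\beta/2$, which is $16\epsilon$ after scaling.

Suppose $q=(y,t,q_0)$ selects the correct vertex at $z$ for all four values of $(\sigma_z,s)$. Consider $q^\top(v_{z,1}-v_{z,0})=t-q_0\tau$. It must be nonnegative at $\tau=-3\beta/2$, nonpositive at $\tau=-\beta/2$, and nonnegative at $\tau=\beta/2$. Being affine in $\tau$, it vanishes identically. The later of the two vertices is then never selected, a contradiction.

Lemma 4 applies with $W=2$ and $g=\beta/2$. After scaling, the excess risk is at least $2\epsilon$ whenever $T\le r^{-n}/(8\beta^2)$.

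*Part 2.* If $\alpha\eta>\epsilon$, then $\psi(\alpha)\le\max\{\eta,\sqrt\epsilon\}^{-n}$, and part 1 suffices. Increasing $\alpha$ by a bounded factor changes $\psi$ by a bounded factor. We may therefore assume $\alpha\ge2^{13}\epsilon$ and $\alpha\eta\le\epsilon$. Set
$$\beta=\frac{512\epsilon}{\alpha},\qquad\theta=24\eta,\qquad r=24\sqrt{\alpha\eta},\qquad L=2\Big\lfloor\min\Big\{\frac1\alpha,\frac1{16\beta}\Big\}\Big\rfloor,\qquad t_j=4\beta j .$$
Then $L\ge2$, $\theta\le\beta/4$, $\theta\le r\le1$, and $t_L\le1/2$.

The designs are the pairs $(z,j)$ with $j<L$ odd, and the labels are $(z,t_j+\xi,1)$. For $s\in\{\pm1\}$, define $h_s$ and $S_{\sigma,s}$ by
$$h_s(z,j)=(z,\ t_j+s\beta/2,\ 1),$$
$$\tau_{z,j}=t_j+s\beta/2-\theta\sigma_{z,j},\qquad\tau_{z,j+1}=t_{j+1}+\theta\sigma_{z,j}.$$

The perturbations cancel in pairs, so the left side of (8) is at most $2\alpha\theta\le r^2/4$. Both hypotheses stay at distance at least $\theta$ from all thresholds. Consecutive thresholds are at least $3\beta$ apart, and all lie in $[3\beta,1/2+\theta]$. Lemma 5 gives Assumptions 1 and 3.

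The mean and $h_s$ both select $v_{z,j}$ when $\sigma_{z,j}=1$, and $v_{z,j-1}$ otherwise. This gives Assumption 2. The mean is at distance at least $\beta/2$ from all thresholds, so every vertex in a wrong layer loses at least $\alpha\beta/2$.

Suppose $q=(y,t,q_0)$ selects the correct layer for all four values of $(\sigma_{z,j},s)$. Selecting layer $j$ requires $t-q_0\tau_{z',j}\ge0$ for some $z'$. Selecting layer $j-1$ requires the reverse inequality for some $z'$. Hence
$$|t-q_0(t_j+s\beta/2)|\le|q_0|\,\theta\quad\text{for both }s=\pm1.$$
This gives $|q_0|\beta\le2|q_0|\theta$, so $q_0=t=0$. The oracle then returns the same index in all four instances, a contradiction.

Lemma 4 applies with $W=2$ and $g=\alpha\beta/2$. After scaling, the excess risk is at least $2\epsilon$ unless
$$T>\frac{|Z|\,L}{16\beta^2}\gtrsim(\alpha\eta)^{-n/2}\min\Big\{\frac1\alpha,\frac\alpha\epsilon\Big\}\frac{\alpha^2}{\epsilon^2}=\frac{\psi(\alpha)}{\epsilon^2}.$$

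*Part 3.* Empirical SPO minimization on designs drawn from $\mu$ has expected excess risk $O(\sqrt{(\log N)/T})$, by Hoeffding's inequality.

For the lower bound, take $m=\lfloor\log_2N\rfloor$, $S=[-e_1,e_1]$, labels $\xi e_1$, and all maps into $\{\pm e_1\}$ as hypotheses. Apply Lemma 4 with $W=1$, $\beta=8\epsilon$, and $g=2\beta$. The polytope is fixed, so knowing it does not help. ∎

### B.3 Proof of Proposition 4

Let $b>0$ be small and put $b'=b/(2\sqrt n)$. Let $Z$ be a maximal $\sqrt{12b}$-separated set of unit vectors in $\mathbb R^n$ with all coordinates at least $1/(2\sqrt n)$. Then $|Z|\gtrsim b^{-(n-1)/2}$. The label at design $z$ is $(z,\xi,1)$, with $\beta=3b$. To each $\sigma$ attach two kinds of polytopes.

- For $k\le n$ and $s\in b'\mathbb Z\cap[1/(4\sqrt n),2]$, take the segment from $0$ to $(e_k,0,-s)$, with ties resolved to $0$. The hypothesis that predicts $-e_d$ when $z_k>s$, and $e_d$ otherwise, is optimal.
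- Take the convex hull of $0$, $-3e_d$, and the points $v_z=(z,-\sigma_z,2b-1)$. At every mean label, each nonzero listed point has value at most $-b$. So the constant hypothesis $e_d$ is optimal.

There are $O(1/b)$ polytopes and hypotheses. Direct substitution shows that $\pm e_d$ have margin $1/(5\sqrt d)$ in all of the polytopes.

Suppose $q=(y,t,q_0)$ loses less than $b'$ at design $z$ on every segment. For each $k$, choose grid values $s\in[z_k-2b',z_k-b']$ and $s'\in[z_k+b',z_k+2b']$. Then $sq_0<y_k\le s'q_0$. Thus $q_0>0$, and after rescaling to $q_0=1$ we have $z^\top y>1-b$.

It follows that $q^\top v_z>b-\sigma_zt$, which is positive for at least one value of $\sigma_z$. For that value, $q$ selects a nonzero vertex of the last polytope and loses at least $b$.

Lemma 4, with $g=b'$ and $W=O(1/b)$, gives excess risk $\gtrsim b^2$ unless $T\gtrsim b^{-(n-1)/2-2}$. Take $b$ to be a large constant multiple of $\sqrt\epsilon$. ∎
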